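# A short proof of the weighted approximation for the bootstrap tail quantile process under second-order regular variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bootstrap confidence intervals for tail parameters can be justified by a weighted Gaussian approximation of the bootstrap tail quantile process. Litvinova and Silvapulle (2018) obtained such an approximation for independent and identically distributed data. They assumed second-order regular variation and the usual growth restriction on the number of upper order statistics. This paper gives a short proof of their theorem under these assumptions, for every real extreme value index and on the whole unit interval. The proof uses one consequence of Skorokhod's embedding and one Taylor expansion. It does not appeal to any approximation theorem for empirical or quantile processes, bootstrapped or not.

**Keywords:** Full-sample bootstrap; Second-order regular variation; Skorokhod embedding; Tail quantile process

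## 1 Introduction

An insurer who wants to know which loss will be exceeded once in ten thousand claims has only the largest observations to work with. Estimators of such quantities are functions of the upper order statistics, and hence of the tail quantile process. To justify resampling them, one needs to show that the bootstrap version of this process fluctuates around the observed one in the right way.

The large-sample theory without resampling is well established; see Drees (1998) and Section 2.4 of de Haan and Ferreira (2006). Litvinova and Silvapulle (2018, Theorem 5) gave the bootstrap counterpart considered here. Their proof starts from the weighted approximation of the bootstrap uniform quantile process of Csörgő and Mason (1989), which builds on Csörgő *et al.* (1986). It carries that approximation to the tail through several lemmas, and treats four forms of the second-order term separately. Litvinova and Silvapulle (2020) start from the same approximation. The closest other work is de Haan and Zhou (2024), who also established a bootstrap expansion of the tail quantile process. As I recall it, their argument evaluates the non-bootstrap expansion at a random time; I have not rechecked its details.

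In this paper the theorem is proved directly, with neither the Csörgő–Mason approximation nor the non-bootstrap expansion as an input. The main simplification is to expand the quantile function at the level of the order statistic under consideration, instead of at the common threshold. The second-order term then falls into the remainder, and the extreme value index drops out of the leading term. What remains is a question about two random walks, which a single lemma answers.

Two ideas are borrowed. Writing the bootstrap quantile function as a composition, so that the Gaussian fluctuation of the original sample cancels, is the approach of Csörgő and Mason (1989). Lemma 1 below is a crude form of the embedding argument of Strassen (1967); the embedding was applied to uniform samples by Brillinger (1969), and to weighted approximations by Mason (1991).

## 2 Notation and preliminaries

Let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of $n$ independent observations from $F$, and put $U(t)=F^{\leftarrow}(1-1/t)$ for $t>1$. The *second-order condition* with index $\gamma\in\mathbb R$ requires that

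$$
\lim_{t\to\infty}\frac1{A(t)}\left\{\frac{U(tx)-U(t)}{a(t)}-\frac{x^\gamma-1}{\gamma}\right\}=H(x)\qquad(x>0). \tag{1}
$$

Here $a$ is positive, $A$ has constant sign and tends to zero, both are measurable, and $H$ is not a multiple of $(x^\gamma-1)/\gamma$. The last expression is read as $\log x$ when $\gamma=0$. Let $k=k(n)$ be a sequence of positive integers.

**Condition A.**
(A.1) $k\to\infty$ and $k/n\to0$.
(A.2) Relation (1) holds.
(A.3) $k^{1/2}A(n/k)$ is bounded.

Litvinova and Silvapulle (2018) assume that $k^{1/2}A(n/k)$ has a finite limit, which implies (A.3).

Write $[x]$ for the integer part of $x$ and $\lceil x\rceil$ for its ceiling. Let $V_1,V_2,\dots$ and $V_1',V_2',\dots$ be independent uniform $(0,1)$ variables, with order statistics $V_{j,n}$ and $V'_{j,n}$. We realize the sample and the bootstrap sample as

$$
X_i=U(1/V_i),\qquad X_i^*=U(1/V_{\lceil nV_i'\rceil,n})\qquad(i=1,\dots,n).
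$$

The ranks $\lceil nV_i'\rceil$ are independent, uniform on $\{1,\dots,n\}$, and independent of the data, so this is sampling with replacement. Since $U$ is nondecreasing,

$$
D_j:=X^*_{n-j+1,n}-X_{n-j+1,n}=U(1/V_{R_j,n})-U(1/V_{j,n}),\qquad R_j=\lceil nV'_{j,n}\rceil . \tag{2}
$$

Throughout, $P$ denotes the joint probability for both samples, and $P^*$ the conditional probability given the data.

## 3 First order validity of the full-sample bootstrap

The main result is Theorem 5 of Litvinova and Silvapulle (2018).

**Theorem 1.** *Let Condition A hold, and let $a_0$ be any positive function with $a_0(t)/a(t)\to1$. On an extension of the probability space there are Brownian bridges $B_n'$, independent of the data, such that for every $\epsilon>0$*

$$
\sup_{0\le s\le1}s^{\gamma+1/2+\epsilon}\left|k^{1/2}\,\frac{X^*_{n-[ks],n}-X_{n-[ks],n}-b_0(n)}{a_0(n/k)}-\frac{B'_{k,n}(s)}{s^{\gamma+1}}\right|=o_P(1), \tag{3}
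$$

*where $B'_{k,n}(s)=(n/k)^{1/2}B_n'(ks/n)$ and*

$$
b_0(n)=\begin{cases}0,&\gamma\ge-1/2,\\ X^*_{n,n}-X_{n,n},&\gamma<-1/2.\end{cases}
$$

At $s=0$ the weighted expression is defined by its limit, which is zero. A remark after the proof shows that (3) also holds for the particular bridges used by Litvinova and Silvapulle.

The proof also gives the bootstrap limits behind their Theorems 6–8, in conditional form. For $\gamma>0$ and $0<p_n<1$, let $d_n=k/(np_n)$, and define the Hill estimator and the high-quantile estimator by

$$
\hat\gamma=k^{-1}\sum_{j=1}^k\log\frac{X_{n-j+1,n}}{X_{n-k,n}},\qquad \hat x_{p_n}=X_{n-k,n}\,d_n^{\hat\gamma}.
$$

Their bootstrap versions are $\hat\gamma^*$ and $\hat x^*_{p_n}$. Write $T_n^*\Rightarrow^*N(0,\sigma^2)$ if $P^*(T_n^*\le y)\to\Phi(y/\sigma)$ in probability for every $y$.

**Theorem 2.** *Let Condition A hold.*

*(a) $k^{1/2}(X^*_{n-k,n}-X_{n-k,n})/a(n/k)\Rightarrow^*N(0,1)$.*

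*(b) If $\gamma>0$, then $k^{1/2}(\hat\gamma^*-\hat\gamma)\Rightarrow^*N(0,\gamma^2)$.*

*(c) If $\gamma>0$ and $d_n\to\infty$, then $(k^{1/2}/\log d_n)\log(\hat x^*_{p_n}/\hat x_{p_n})\Rightarrow^*N(0,\gamma^2)$.*

The proofs are in the Supplementary Materials, which follow the references.

---

# Supplementary Materials

## S1 Some known results

Besides the strong law, the central limit theorem, the law of the iterated logarithm (LIL) and the reflection principle, we use the following textbook facts.

**(K1) Uniform order statistics.** If $\Gamma_i$ are the partial sums of independent standard exponential variables, then $(\Gamma_i/\Gamma_{n+1})_{i\le n}$ has the law of $(V_{i,n})_{i\le n}$.

**(K2) Skorokhod's embedding** (Billingsley 1995, Theorem 37.7). A random walk whose steps have mean zero, variance one and finite fourth moment can be realized as $\{W(\tau_i)\}$. Here $W$ is a standard Brownian motion, and the $\tau_i$ are partial sums of independent, identically distributed, nonnegative variables with mean one and finite variance.

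**(K3) Regular variation** (de Haan and Ferreira 2006, Appendix B.1). If $f$ is regularly varying with index $\alpha$, then $f(tx)/f(t)\to x^\alpha$ locally uniformly in $x>0$. For each $\eta>0$, Potter's bound $f(tx)/f(t)\le2x^{\alpha+\eta}$ holds for all $x\ge1$ once $t$ is large.

**(K4) The second-order condition** (de Haan and Stadtmüller 1996; de Haan and Ferreira 2006, Sections 1.2, 2.3 and Appendix B.3). If (1) holds, then it holds locally uniformly in $x>0$, and $H$ is continuously differentiable with $H(1)=0$. The functions $a$ and $|A|$ are regularly varying, with indices $\gamma$ and some $\rho\le0$ respectively. If $\gamma>0$, then $U(t)\to\infty$ and $a(t)/U(t)\to\gamma$.

## S2 Preliminary lemmas

**Lemma 1.** *The sums $\Gamma_i$ and a standard Brownian motion $W$ can be constructed so that, almost surely, for every $K>0$,*

$$
i-\Gamma_i=W(m)+O(m^{1/3})
$$

*uniformly over real $m\ge1$ and integers $i\ge1$ with $|i-m|\le Km^{3/5}$.*

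*Proof.* By (K2) we may take $i-\Gamma_i=W(\tau_i)$, and the LIL gives $\tau_i-i=O(i^{3/5})$ almost surely. For positive integers $L$ and $\ell$, put

$$
\omega_L(\ell)=\sup\{|W(t)-W(\ell)|:\ t\ge0,\ |t-\ell|\le L\ell^{3/5}\}.
$$

By the reflection principle, $P\{\omega_L(\ell)>\ell^{1/3}\}\le4\exp\{-\ell^{1/15}/(2L)\}$, which is summable in $\ell$. Hence, almost surely, $\omega_L(\ell)=O(\ell^{1/3})$ for every $L$.

For the pairs $(i,m)$ in question, both $\tau_i$ and $m$ lie within $L[m]^{3/5}$ of $[m]$, for a finite random $L$ that does not depend on the pair. Therefore $|W(\tau_i)-W(m)|\le2\omega_L([m])=O(m^{1/3})$. □

Take independent copies $(\Gamma,W)$ and $(\Gamma',W')$ of this construction. For each $n$, our assertions concern only joint laws, so by (K1) we may work with

$$
V_{i,n}=\frac{\Gamma_i}{\Gamma_{n+1}},\qquad V'_{i,n}=\frac{\Gamma'_i}{\Gamma'_{n+1}},\qquad B_n'(t)=\frac{W'(nt)-tW'(n)}{n^{1/2}}. \tag{S.1}
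$$

Each $B_n'$ is a Brownian bridge independent of the data. To return to the sequences of Section 2, draw for each $n$ a copy of $W'$ from its conditional law given $(V'_{i,n})_{i\le n}$, using independent auxiliary randomness.

From now on, $m\in[1,k]$ is real and $j\ge1$ is an integer with $|j-m|\le1$; thus $m/2\le j\le2m$. All order symbols are uniform in the running variables. For example, $\xi=O_P(m^{1/3})$ means that $\sup_{m,j}m^{-1/3}|\xi|$ is bounded in probability. We write $r_m$ for any remainder of the form

$$
r_m=O_P(m^{1/3})+o_P(m^{1/2}).
$$

A term $O_P(mn^{-1/2})$ is of this form, because $mn^{-1/2}\le(k/n)^{1/2}m^{1/2}$.

**Lemma 2.** *Assume (A.1), and put $u=nV_{j,n}/m$ and $u^*=nV_{R_j,n}/m$. Then*

*(i) $u$ and $u^*$ are $1+O_P(m^{-2/5})$, and their reciprocals are $O_P(1)$;*

*(ii) $m(u-u^*)=j-nV'_{j,n}+r_m=W'(m)+r_m$.*

*Proof.* Almost surely, $\inf_i\Gamma_i/i>0$ by the strong law and $\Gamma_i-i=O(i^{3/5})$ by the LIL. Also $n/\Gamma_{n+1}=1+O_P(n^{-1/2})$. Hence, uniformly in $1\le i\le n$,

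$$
nV_{i,n}=\Gamma_i+O_P(in^{-1/2})=i+O_P(i^{3/5}),\qquad \frac{i}{nV_{i,n}}=O_P(1), \tag{S.2}
$$

and the same holds with primes. Since $0\le R_j-nV'_{j,n}<1$, the primed version gives $R_j=m+O_P(m^{3/5})$ and $m/R_j=O_P(1)$. Taking $i=j$ and $i=R_j$ in (S.2) proves (i).

With probability as close to one as we wish, a single constant $K$ satisfies $|i-m|\le Km^{3/5}$ for $i=j$ and $i=R_j$, and for all $(m,j)$. Apply Lemma 1 at these two indices and subtract. The term $W(m)$ cancels, leaving $\Gamma_j-\Gamma_{R_j}=j-R_j+O_P(m^{1/3})$. Together with (S.2), this gives

$$
m(u-u^*)=\Gamma_j-\Gamma_{R_j}+r_m=j-nV'_{j,n}+r_m=j-\Gamma_j'+r_m .
$$

Lemma 1 for $(\Gamma',W')$ now proves (ii). □

**Lemma 3.** *Assume (A.2). As $t\to\infty$, uniformly for $u$ in compact subsets of $(0,\infty)$,*

$$
\frac{U(t/u)-U(t)}{a(t)}=1-u+O\{(u-1)^2\}+o\{|A(t)|\}.
$$

*Proof.* By (K4), the left side is $(u^{-\gamma}-1)/\gamma+A(t)H(1/u)+o\{|A(t)|\}$. The first term is $1-u+O\{(u-1)^2\}$ by Taylor's formula. The second is at most $C|A(t)|\,|u-1|\le C\{A(t)^2+(u-1)^2\}$ in absolute value, and $A(t)^2=o\{|A(t)|\}$. □

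## S3 Proofs of the theorems

### S3.1 Proof of Theorem 1

*Step 1: expansion at the level $n/m$.* By (2), $D_j=U(t/u^*)-U(t/u)$ with $t=n/m\ge n/k\to\infty$. By Lemma 2(i), all values of $u$ and $u^*$ lie in one compact subset of $(0,\infty)$ with probability as close to one as we wish. Applying Lemma 3 at both points gives

$$
mD_j/a(n/m)=m(u-u^*)+O_P(m^{1/5})+o_P\{m|A(n/m)|\}.
$$

Potter's bound and (A.3) give $m^{1/2}|A(n/m)|\le2k^{1/2}|A(n/k)|=O(1)$. Hence, by Lemma 2(ii),

$$
\frac{mD_j}{a(n/m)}=j-nV'_{j,n}+r_m=W'(m)+r_m . \tag{S.3}
$$

The remaining steps only change the normalization in (S.3).

*Step 2: the range $1/k\le s\le1$.* Put $\theta=\gamma+1/2+\epsilon$. Decreasing $\epsilon$ strengthens (3), so we may assume that $\epsilon\le1/3$, and that $\theta<0$ if $\gamma<-1/2$.

For each $k$, the process $W_k(s)=k^{-1/2}W'(ks)$ is a standard Brownian motion. The LIL at zero therefore gives

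$$
W_k(s)=O_P(s^{(1-\epsilon)/2})\qquad(0<s\le1). \tag{S.4}
$$

By (S.1), $W_k(s)-B'_{k,n}(s)=sk^{1/2}W'(n)/n=o_P(s)$. Thus it suffices to prove (3) with $W_k$ in place of $B'_{k,n}$.

Let $c_n(s)=s^\gamma a\{n/(ks)\}/a_0(n/k)$. By (K3), $c_n\to1$ uniformly on each interval $[\delta,1]$ with $\delta>0$, and $c_n(s)\le3s^{-\epsilon/4}$ on $(0,1]$ for large $n$. Consequently,

$$
c_n(s)=1+o(s^{-\epsilon/2})\qquad(0<s\le1). \tag{S.5}
$$

Now take $m=ks\ge1$ and $j=[ks]+1$. Since $(ks)^{-1/6}\le(ks)^{-\epsilon/2}$,

$$
k^{-1/2}r_m=O_P\{s^{1/2}(ks)^{-1/6}\}+o_P(s^{1/2})=o_P(s^{(1-\epsilon)/2}).
$$

Multiply (S.3) by $k^{-1/2}c_n(s)$, and use (S.4) and (S.5), to obtain

$$
s^{\gamma+1}\,\frac{k^{1/2}D_{[ks]+1}}{a_0(n/k)}
=c_n(s)\{W_k(s)+o_P(s^{(1-\epsilon)/2})\}
=W_k(s)+o_P(s^{1/2-\epsilon}).
$$

After multiplication by $s^{-1/2+\epsilon}$, this is (3) on $[1/k,1]$ with $b_0(n)$ omitted.

*Step 3: the range $0<s<1/k$, and the term $b_0(n)$.* On this range the weighted Gaussian term $s^{-1/2+\epsilon}|W_k(s)|$ is $O_P(k^{-\epsilon/2})$ by (S.4), and the numerator in (3) is $D_1-b_0(n)$.

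Taking $m=j=1$ in (S.3) gives $D_1=O_P\{a(n)\}$. By (S.5), $a(n)/a_0(n/k)=k^\gamma c_n(1/k)=O(k^{\gamma+\epsilon/2})$. Hence

$$
k^{-\theta}\,\frac{k^{1/2}|D_1|}{a_0(n/k)}=O_P(k^{-\epsilon/2}). \tag{S.6}
$$

If $\gamma\ge-1/2$, then $b_0(n)=0$ and $s^\theta\le k^{-\theta}$ on $(0,1/k)$, so (S.6) covers this range.

If $\gamma<-1/2$, then $b_0(n)=D_1$ and the numerator vanishes on $(0,1/k)$. In this case $s^\theta\le k^{-\theta}$ on $[1/k,1]$, so by (S.6), restoring $b_0(n)$ in Step 2 changes the supremum by $o_P(1)$. This proves (3). □

**Remark (choice of bridges).** The first equality in (S.3) involves only the two uniform samples, so it holds on any probability space that carries them. The bridges of Litvinova and Silvapulle (2018) are chosen to satisfy, in particular,

$$
m-nV'_{\lceil m\rceil,n}=n^{1/2}B_n'(m/n)+O_P(m^{1/3})\qquad(1\le m\le n-1).
$$

Taking limits from the right replaces $\lceil m\rceil$ by $[m]+1$ for $m\le k$. Let $Z$ be an independent standard normal variable, and put $W'(m)=n^{1/2}B_n'(m/n)+mn^{-1/2}Z$. This is a Brownian motion on $[0,n]$, it is related to $B_n'$ as in (S.1), and it satisfies (S.3) for $j=\lceil m\rceil$ and $j=[m]+1$. Steps 2 and 3 then give (3) for those bridges as well.

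### S3.2 Proof of Theorem 2

It suffices to write each statistic as $T_n^*=G_n+o_P(1)$, where $G_n$ is independent of the data and has the stated normal limit. Indeed, Markov's inequality then gives $P^*(|T_n^*-G_n|>\delta)\to0$ in probability for each $\delta>0$.

(a) Take $m=k$ and $j=k+1$ in (S.3), with $G_n=k^{-1/2}W'(k)$.

(b) Let $\gamma>0$. With probability tending to one, all the order statistics involved are positive; the statistics may be defined arbitrarily otherwise. By (K4), $z=U(t/u)/U(t)-1\to u^{-\gamma}-1$ locally uniformly in $u$, so $\log(1+z)=z+O(z^2)$. Hence the conclusion of Lemma 3 holds with $(\log U,\,a/U)$ in place of $(U,a)$. Since $a/U\to\gamma$, Step 1 gives

$$
L_j:=\log(X^*_{n-j+1,n}/X_{n-j+1,n})=\{\gamma+o(1)\}\{W'(m)+r_m\}/m .
$$

Use this in $\hat\gamma^*-\hat\gamma=k^{-1}\sum_{j\le k}L_j-L_{k+1}$, with $m=\min(j,k)$. We have $k^{-1/2}\sum_{j\le k}j^{-2/3}\to0$ and

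$$
k^{-1/2}\sum_{j\le k}E|W'(j)|/j\le k^{-1/2}\sum_{j\le k}j^{-1/2}\le2 .
$$

It follows that

$$
k^{1/2}(\hat\gamma^*-\hat\gamma)=\gamma k^{-1/2}\Big\{\sum_{j\le k}\frac{W'(j)}{j}-W'(k)\Big\}+o_P(1).
$$

The sum has variance $\sum_{i,j\le k}1/\max(i,j)=2k-\sum_{j\le k}1/j$, and its covariance with $W'(k)$ is $k$. The leading term is therefore centred normal with variance $\gamma^2(1-k^{-1}\sum_{j\le k}1/j)\to\gamma^2$.

(c) The statistic equals $k^{1/2}(\hat\gamma^*-\hat\gamma)+k^{1/2}L_{k+1}/\log d_n$. The second term is $o_P(1)$, because $k^{1/2}L_{k+1}=O_P(1)$ and $d_n\to\infty$. □
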